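# Path-Finding in TensorLog: A Tight Size–Depth Tradeoff on Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

TensorLog compiles a path query with recursion bound $d$, over a knowledge base with $m$ facts, into a network of size $O(dm)$ and multiplicative depth $d$. We determine how much better a compiler can do on a grid, the recursive benchmark used for TensorLog. We consider division-free arithmetic networks that stay within a bounded factor of the unnormalized scores, under rounding errors, for all weights and input vectors with entries in $(0,1]$. For an $N\times N$ grid with $N\ge d$, and for $C\log^2 d\le D\le d$, the least size of such a network of multiplicative depth $D$ is

$$\Theta\!\left(m\left(\frac{d^2}{D}+\frac{d^3}{D^4}\right)\right).$$

The lower bound is unconditional, and we give an exact, subtraction-free compiler that meets it. We obtain the corresponding tight tradeoff in every fixed dimension $r\ge2$. The same bounds hold for $(\min,+)$ circuits computing hop-bounded shortest paths.

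## 1. Introduction

### 1.1 Motivation

TensorLog (Cohen, Yang, & Mazaitis, 2017) turns a logic program into a differentiable function by unrolling belief propagation. Recursion is cut off at a fixed bound. Its authors test this scheme on transitive closure in a grid with learnable edge weights. Figure 1 shows the standard theory for that task.

```
path(X,Y) :- edge(X,Y).
path(X,Y) :- edge(X,Z), path(Z,Y).
```

*Figure 1: The path-finding theory.*

They report two difficulties: the compiled networks are large, and they are deep. One might hope that a better compiler would remove both. A grid is planar and has small separators. Its edges are known at compile time, and the same weights are used at every level of the recursion. Unrolling exploits none of this.

We show that for division-free, numerically stable networks, on a two-dimensional grid whose side is at least the recursion bound $d$, the size can be improved by only a constant factor. The depth can be improved, at a price. Dividing it by $\lambda$ multiplies the size by $\Theta(\lambda)$ until the depth reaches $d^{1/3}$. From there down to depth $C\log^2d$, the size grows as the inverse fourth power of the depth.

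### 1.2 Approach and Contributions

The source of the cost is the recursion bound itself. When a network joins two partial proofs, it must account for where they meet and for how many steps each has used. The step count therefore acts as an extra dimension of the grid.

Section 2 defines the model and states the results. For the lower bound, we construct a distribution on paths that use their whole step budget. Each multiplication gate can contribute to only a small fraction of these paths, and a shallow network must use gates for which this fraction is especially small.

Section 3 gives the matching compiler. It precomputes short walks into and out of separator cells, and uses these tables to advance a message by many steps at once. The tables are built by the same method.

Sections 4 and 5 discuss earlier work and the consequences for the benchmark. The appendix proves the lower bound.

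## 2. Background

### 2.1 Path-finding on grids

Fix a dimension $r\ge2$. Constants in asymptotic notation depend only on $r$. Write $[N]=\{1,\dots,N\}$, and measure distance between cells in the $\ell_\infty$ norm.

A *grid KB* has the cells $[N]^r$ as its constants. Its `edge` relation contains every ordered pair of axis-neighbors, and contains only pairs at distance at most one. Diagonal edges and loops are thus optional. (Including them all in a $16\times16$ grid gives the 2116 edges reported by Cohen et al.) The number of facts is $m=\Theta(N^r)$.

Let $\mathbf M$ be the matrix of edge weights. With proofs limited to $d$ edges, the unnormalized query response function is

$$g(\mathbf u)=\mathbf u\,(\mathbf M+\mathbf M^2+\dots+\mathbf M^d).$$

Both $\mathbf u$ and the edge weights are inputs. The score of one ground fact `path(a,b)` is $g_{ab}=(\mathbf M+\dots+\mathbf M^d)[a,b]$, a function of the weights alone.

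### 2.2 Networks

A *network* is an acyclic circuit of binary $+$, $-$ and $\times$ gates over the inputs and arbitrary real constants. It may depend in any way on the grid and on $d$. Its *size* is the number of scalar gates. Its *depth* is the largest number of multiplications on a path.

We use the standard model of rounding without underflow: the result of each gate $v$ is multiplied by $1+\delta_v$. A network is *stable* for a function if there are $\delta>0$ and $\Lambda<\infty$ such that every output is within a factor $\Lambda$ of its correct value, for all inputs in $(0,1]$ and all $|\delta_v|\le\delta$. Both $\delta$ and $\Lambda$ may depend on the network, and hence on $N$ and $d$.

Every exact network with no subtraction and no negative constants is stable. This includes the networks TensorLog builds for $g$. Because $\Lambda$ is arbitrary, very coarse approximations are also allowed.

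A *$(\min,+)$ circuit* has binary $\min$ and $+$ gates over its inputs and the constant $0$. Here $+$ plays the role of multiplication, including in the definition of depth. The circuit computes $g_{ab}$ if, for all positive edge costs, it returns the least cost of a walk from $a$ to $b$ with between $1$ and $d$ edges. For $g$, a walk may start at any cell $a$ at an additional positive cost $\mathbf u[a]$.

### 2.3 Complexity of path-finding

Define

$$S(d,D)=\frac{d^{\,r}}{D^{\,r-1}}+\frac{d^{\,2r-1}}{D^{\,3r-2}}.$$

**Theorem 1.** *Fix $r\ge2$. Let $d$ be sufficiently large, $N\ge d$ and $1\le D\le d$. On any grid KB:*

1. *Every stable network of depth at most $D$ for $g$ has $\Omega(m\,S(d,D))$ multiplication gates.*
2. *There are cells $a,b$ such that every stable network of depth at most $D$ for $g_{ab}$ has $\Omega(d^rS(d,D))$ multiplication gates.*

*With no restriction on depth, both bounds hold with $d$ in place of $S(d,D)$. All these bounds also hold for $(\min,+)$ circuits.*

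The proof is given in the appendix. The next theorem shows that neither term of $S$ can be raised in the stated range.

**Theorem 2.** *Fix $r\ge2$. There is a constant $C$ such that, for $N\ge d\ge2$ and $C\log^2d\le D\le d$, the function $g$ on any grid KB has a network of depth at most $D$ and size $O(m\,S(d,D))$. Each $g_{ab}$ has one of depth at most $D$ and size $O(d^rS(d,D))$. These networks use only sums and products, and are exact over every commutative semiring.*

## 3. Shallow differentiable inference on grids

This section proves Theorem 2. By padding with absent edges, we may assume that $N+1$ is a power of two.

### 3.1 Encoding walks by separators

The whole grid is a *box*. A box of *level* $j$ has side $2^j-1$. Its *separator* consists of the cells for which some coordinate equals the middle value of that coordinate in the box. For $j>1$, removing the separator leaves $2^r$ boxes of level $j-1$, with no edges between them. A box of level 1 is its own separator.

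Each cell $s$ lies in the separator of exactly one box $B(s)$, and we give $s$ the level of that box. A cell of level at least $j$ has a coordinate divisible by $2^{j-1}$.

Write $\mathbf M_B$ for the restriction of $\mathbf M$ to a set of cells $B$. For each cell $s$ and time $t\ge0$, define two *tables*:

- The row vector $\mathrm{out}_{s,t}$ gives, for each endpoint, the total weight of the $t$-step walks from $s$ that stay in $B(s)$.
- The column vector $\mathrm{in}_{s,t}$ gives, for each starting point, the total weight of the $t$-step walks to $s$ that stay in $B(s)$ and meet its separator only at their last vertex.

**Lemma 1.** *For every box $B$ and every $k\ge0$,*

$$\mathbf M_B^k=\sum_{s\in B}\ \sum_{t=0}^k \mathrm{in}_{s,t}\ \mathrm{out}_{s,k-t}.\tag{1}$$

*Proof.* Given a walk in $B$, take the smallest box containing it. The walk meets the separator of that box, since otherwise it would stay in one sub-box. Cut the walk at its first separator cell $s$. The two pieces are counted by the tables of $s$. Conversely, two such pieces join into a walk whose smallest box is $B(s)$ and whose first separator visit is the joint. So every walk is counted once. ∎

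### 3.2 Advancing a message by many steps

A *jump of length $k$* multiplies a vector by $\mathbf M_B^k$, on either side, using (1). It takes inner products with one family of tables and then forms a linear combination of the other. This needs two layers of multiplications and only the tables for times at most $k$.

**Lemma 2.** *Let $k$ be a power of two. A jump of length $k$ in a box of side $R$ costs $O(R^rk^r)$ gates. If the vector is supported within distance $\rho\ge k$ of a given cell, the cost is also $O(\rho^rk^r)$.*

*Proof.* Only cells $s\in B$ within distance $k$ of the support contribute. They lie in a cube of side $R'$, which is $B$ in the first case and has side $4\rho+1$ in the second.

Whenever $2^{j-1}\le k$, this cube contains $O(R'^r/2^j)$ cells of level at least $j$. If $2^{j-1}\le R'$, this follows from divisibility. Otherwise the cube is $B$ and has no such cells.

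A cell of level $j$ costs $O(k\min(2^j,k)^r)$ gates. Group together all levels $j\ge 1+\log_2k$. Since $r\ge2$, the total is

$$O\Big(kR'^r\sum_{2^{j-1}\le k}2^{j(r-1)}\Big)=O(R'^rk^r).\qquad∎$$

### 3.3 Scheduling the jumps

For a power of two $K$ and $t\ge2$, let $k_K(t)$ be the largest power of two that divides $t$ and is at most $\min(K,t/2)$. We obtain the vector for time $t$ from the vector for time $t-k_K(t)$. This schedule has two properties.

First, a jump of length $k$ is used at most $T/k$ times up to time $T$. Hence

$$\sum_{t=2}^{T}k_K(t)^r=O(TK^{r-1}).\tag{2}$$

Second, time $t$ is reached from time 1 in at most

$$t/K+2\log_2K\tag{3}$$

jumps. Going backwards, we clear the low bits of $t$, then subtract $K$ repeatedly, and finally halve a power of two that is at most $K$.

Figure 2 gives the compiler. Its parameters are powers of two $K\le\ell$.

> 1. Read off the tables for times 0 and 1.
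> 2. For $t=2,\dots,\ell$ and each cell $s$, let $k=k_K(t)$, and let $B'$ be $B(s)$ without its separator. Use jumps to compute
> $$\mathrm{out}_{s,t}=\mathrm{out}_{s,t-k}\,\mathbf M_{B(s)}^k,\qquad \mathrm{in}_{s,t}=\mathbf M_{B'}^k\,\mathrm{in}_{s,t-k}.$$
> 3. Set $\mathbf u_1=\mathbf u\mathbf M$. For $t=2,\dots,d$, let $k=k_\ell(t)$ and compute $\mathbf u_t=\mathbf u_{t-k}\mathbf M^k$ by a jump.
> 4. Return $\mathbf u_1+\dots+\mathbf u_d$.

*Figure 2: Compiling the path-finding theory with separator tables.*

The recurrence for $\mathrm{in}_{s,t}$ is valid because $t-k\ge1$, so the first $k$ steps avoid the separator. It takes one jump in each sub-box of $B(s)$. Since $k\le t/2$, Step 2 uses only tables that are already available.

### 3.4 Size and depth

By Lemma 2, a table of a level-$j$ cell costs $O(\min(2^j,\ell)^rk^r)$ gates in Step 2. The sum of $\min(2^j,\ell)^r$ over all cells is $O(m\ell^{r-1})$. By (2), Step 2 therefore costs $O(m\ell^rK^{r-1})$. Steps 3 and 4 cost $O(md\ell^{r-1})$.

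Let $\Delta(T)$ be the largest depth of a table for times at most $T$. For a power of two $2\le T\le K$, all the jumps involved have length at most $T/2$. By (3),

$$\Delta(T)\le\Delta(T/2)+O(\log K),$$

so $\Delta(K)=O(\log^2K)$. Applying (3) to the rest of Step 2 and to Step 3 bounds the total depth by

$$2\ell/K+2d/\ell+O(1+\log^2\ell).$$

Let $\ell$ be the least power of two that is at least $8d/D$. Let $K$ be the least power of two that is at least $\max(1,8\ell/D)$. For a suitable $C$, we have $K\le\ell$ and the depth is at most $D/2+O(\log^2d)\le D$. The size is

$$O\big(m\,(d\ell^{r-1}+\ell^{2r-1}/D^{r-1})\big)=O(m\,S(d,D)).$$

For $g_{ab}$, only the cells within distance $d$ of $a$ matter, so we may take $m=O(d^r)$. This proves Theorem 2.

## 4. Related Work

### 4.1 Lower bounds for semiring circuits

Our lower bound follows the method of Jerrum and Snir (1982), which bounds how many parse trees can share a gate. They obtained exact size bounds for iterated products of independent dense matrices, and related $(\min,+)$ circuits to monotone arithmetic circuits (see also Jukna, 2015). That accuracy under rounding restricts cancellation is an idea going back to Miller (1975), and developed by Demmel, Dumitriu, and Holtz (2006). Lemma 3 below is an instance of it.

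For hop-bounded paths, Jukna and Schnitger (2016) study the optimality of Bellman–Ford on complete graphs. Kociumaka and Polak (2023) show that its $O(dm)$ time is optimal on general graphs, up to subpolynomial factors, under fine-grained hypotheses. They use the hop budget to couple a choice at the start of a path to a choice at its end. Our entry and exit lanes adapt this device to the grid. Both papers concern total work. Our contribution is the tight dependence on depth.

Bhargav, Chen, Curticapean, and Dwivedi (2025) determine the monotone complexity of homomorphism polynomials for fixed patterns and constant product depth, over complete host graphs. In our setting the pattern grows, the host is sparse and geometric, and the depth may be polynomial. Fan, Koutris, and Roy (2025) separate depth $\Theta(\log m)$ from depth $\Theta(\log^2m)$ for classes of Datalog provenance circuits. Bernstein, Fleischmann, Haeupler, Hoppenworth, and Saranurak (2026) derive polynomial depth lower bounds for monotone circuits from their lower bounds on Steiner shortcuts. We know of no earlier tight size–depth tradeoff for hop-bounded paths on grids.

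### 4.2 Shallow networks

The general depth reduction of Valiant, Skyum, Berkowitz, and Rackoff (1983) roughly cubes the size. On a two-dimensional grid, repeated squaring uses $O(md^4)$ gates at depth $O(\log d)$.

Our boxes are those of nested dissection (George, 1973), which Pan and Reif (1989) applied to parallel path problems over semirings. The jump schedule resembles the prefix network of Brent and Kung (1982). Section 3 combines these ideas with tables indexed by time.

## 5. Consequences for the benchmark

Table 1 evaluates Theorems 1 and 2 for $r=2$. Unrolled belief propagation attains the first row. Thus its size is optimal up to a constant, and every stable network within a constant factor of that size has depth $\Omega(d)$.

| Allowed depth | Least size of a stable network for $g$ |
|---|---|
| $d$, or unrestricted | $\Theta(md)$ |
| $d^{1/2}$ | $\Theta(md^{3/2})$ |
| $d^{1/3}$ | $\Theta(md^{5/3})$ |
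| $d^{1/4}$ | $\Theta(md^{2})$ |
| $C\log^2d$ | $\Theta(md^3/\log^8d)$ |

*Table 1: The tradeoff on an $N\times N$ grid with $N\ge d$.*

These are asymptotic counts of scalar operations, and we have not tuned the constants or run experiments. The shallow networks compute the same function as the unrolled one. They shorten the sequential computation, but leave the gradients unchanged.

## 6. Concluding Remarks

We have determined the cost of stable, division-free path-finding on grids, up to constant factors, for $N\ge d$ and $C\log^2d\le D\le d$. TensorLog's compiler lies at one end of the optimal curve, and separator tables attain the rest.

We have no matching upper bound below depth $C\log^2d$, and no tight tradeoff when $d$ is much larger than $N$. The lower bound concerns unnormalized scores. It does not cover networks that divide, that use other activation functions, or that are accurate only when the weights are bounded away from zero.

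## Appendix A. Proofs

We prove Theorem 1. After reducing to $(\min,+)$ circuits, we isolate a family of paths, bound the probability that a gate serves a random member of the family, and count gates.

### A.1 From stable networks to $(\min,+)$ circuits

**Lemma 3.** *A stable network for $g$ or $g_{ab}$ yields a $(\min,+)$ circuit for the same function, with no more multiplications and no greater depth.*

*Proof.* Treat the errors $\delta_v$ as indeterminates. Each node $v$ computes a polynomial $P_v$ in the inputs, whose coefficients are polynomials in the errors. For $P_v\ne0$ and a cost vector $w$, let $\mathrm{val}_v(w)$ be the least value of $w\cdot e$ over the exponent vectors $e$ of $P_v$.

At a product gate these values add, because the coefficient ring is an integral domain.

At a sum or difference with $P_v\ne0$, no monomial of either operand cancels. This is immediate if the operands are the same node or neither is a gate. Otherwise one operand $v'$ is a gate on which the other operand $v''$ does not depend. Then $P_{v'}=(1+\delta_{v'})Q$, where $Q$ and $P_{v''}$ do not involve $\delta_{v'}$. A coefficient of $P_{v'}\pm P_{v''}$ therefore vanishes only if it vanishes in both operands.

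So, after discarding zero nodes, we compute $\mathrm{val}$ by replacing products with $+$, sums and differences with $\min$, and constants with $0$.

Fix admissible numerical errors at which no nonzero coefficient of an output vanishes. Take positive costs $w$ that are linearly independent over $\mathbb Q$, and give input $i$ the value $\varepsilon^{w_i}$. As $\varepsilon\to0$, an output is asymptotic to a nonzero multiple of $\varepsilon^{\mathrm{val}(w)}$. Its correct value is asymptotic to a positive multiple of $\varepsilon^{\mu(w)}$, where $\mu(w)$ is the least cost of an allowed walk. Stability forces $\mathrm{val}(w)=\mu(w)$. By continuity, this holds for all positive $w$. ∎

From now on we work with a $(\min,+)$ circuit. We treat a single output $g_{ab}$ until the last step.

### A.2 A family of routes

Let $n\le d/(40r)$ and $k$ be positive integers such that $2k-1$ divides $n$. Divide the *steps* $1,\dots,n$ into consecutive *blocks* of length $2k-1$. Give the blocks the *types* $0,1,\dots,r-1$ cyclically, and give each step the type of its block.

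Write lattice points as $(x,y)$, with *column* $x\in\mathbb Z$ and $y\in\mathbb Z^{r-1}$. Let $|y|$ be the sum of the coordinates of $y$, and let $e_1,\dots,e_{r-1}$ be the unit vectors. The direction $f_i$ of step $i$ is $e_j$ if its type is $j\ge1$, and $e_1$ if its type is 0. Put $T=2rn$ and define the *hubs*

$$H(i,y)=(T+2i-2|y|,\ 2y).$$

We build a directed graph in which every edge raises one coordinate by one. A *lane* is a path in the $x$ direction. Some edges are declared *slow*, and some are *markers*, each with a *position* in $\{0,\dots,n+1\}$.

- **Entry.** In column 0, take a tree directed from the origin to the points $(0,2y-e_1)$, for $y\in[n]^{r-1}$. From each such point, run a lane of slow edges to column $n$. Also run a lane from $(1,2y)$ to $H(0,y)$. For each $z\in[n]$, add a marker $(z,2y-e_1)\to(z,2y)$ of position 0.
- **Middle.** For $i=1,\dots,n$, join each hub $H(i-1,y)$ already built to $H(i,y)$ and to $H(i,y+f_i)$ by straight paths of two edges. The first edge of each path is a marker of position $i$. If step $i$ has type 0, the marker leading to $H(i,y+f_i)$ is slow.
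- **Exit.** From each hub $H(n,y)$, run a lane to column $T+4n-1$. Run a lane of slow edges from $(T+2n,2y+e_1)$ to column $T+4n$. For each $z\in[2n]$, add a marker of position $n+1$ from the first lane to the second, in column $T+4n-z$. In column $T+4n$, take a tree directed from the ends of the slow lanes to the sink $(T+4n,4n+1,\dots,4n+1)$.

The coordinate sums in the three parts lie in $[0,T]$, $[T,T+2n]$ and $[T+2n,\infty)$, and the parts meet only at hubs. A path from the origin to the sink, called a *route*, is therefore given by free choices of

$$y_0\in[n]^{r-1},\qquad z_0\in[n],\qquad \sigma\in\{0,1\}^n,\qquad z_{n+1}\in[2n].$$

It visits the hubs $H(i,y_i)$, where $y_i=y_{i-1}+\sigma_if_i$.

For $i\in[n]$, put $z_i=\sigma_i$ if step $i$ has type 0, and $z_i=0$ otherwise. The *delay* of a set $I$ of positions is $z(I)=\sum_{i\in I}z_i$. The total delay of a route is its number of slow edges. Call the route *tight* if this number is $2n+1$.

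A route has exactly one marker of each position. The marker of position $i$ determines $z_i$. For $0\le i\le n$, each of the markers of positions $i$ and $i+1$ determines $y_i$.

*Embedding in the grid.* Scale the picture by 5, so that each edge becomes a path of five grid edges. A marker is represented by the first edge of its path. Lengthen each slow path to seven edges by a detour around its middle edge. Relative to the start of the path, and in the first two coordinates, the detour uses $(2,1),(3,1)$ for the $x$ direction and $(1,2),(1,3)$ for the $e_1$ direction. No other path uses these points.

Before scaling, every route has $6rn+r-1$ edges. A tight route now has

$$5(6rn+r-1)+2(2n+1)\le 37rn\le d$$

edges. Append a straight tail in the $x$ direction so that tight routes have exactly $d$ edges. The result fits in $\{0,\dots,d-1\}^r$, so a translate of it is a subgraph of the grid KB. Let $a$ and $b$ be its endpoints.

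*Costs.* Let $w_0$ give cost 1 to the edges of slow paths, cost 2 to the other edges of the subgraph, and cost $3d$ to all remaining edges. A route has at most $d$ edges exactly when its delay is at most $2n+1$. Its cost is then at most $2d$, and equals a constant minus three times its delay. Hence the cheapest walks from $a$ to $b$ with at most $d$ edges are exactly the tight routes.

### A.3 What a gate determines

Each node $v$ of the circuit computes $\min_{e\in X_v}w\cdot e$ for a finite set $X_v$ of nonnegative integer vectors. A $\min$ gate takes the union of its operands' sets, and a $+$ gate takes their sumset. Let $Y_v\subseteq X_v$ consist of the minimizers of $w_0\cdot e$.

At the output, $Y_v$ is exactly the set of incidence vectors of tight routes. Indeed, taking directional derivatives at $w_0$ shows that the two sets have the same convex hull. Each incidence vector is an extreme point of this hull, so it lies in $Y_v$. Conversely, an integer point in the convex hull of a set of $0/1$ vectors belongs to that set.

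For each tight route $P$, fix a *parse tree* deriving its incidence vector, which we also call $P$. The tree keeps one operand of each $\min$ gate and both operands of each $+$ gate. Each occurrence of a node $v$ carries a vector $A\in Y_v$. Replacing $A$ by any $A'\in Y_v$ preserves the cost, so $P-A+A'$ is again a tight route.

Call $i\in\{0,\dots,n\}$ a *border* of a set of positions $I$ if exactly one of $i,i+1$ lies in $I$.

**Lemma 4.** *Suppose $v$ occurs in the parse trees of $P$ and $P'$, carrying $A$ and $A'$. Then the markers in $A$ and in $A'$ have the same set of positions $I_v$. The routes $P$ and $P'$ have the same delay on $I_v$, and the same $y_i$ at every border $i$ of $I_v$.*

*Proof.* The tight route $P''=P-A+A'$ has one marker of each position, which gives the first claim. It has the markers of $P'$ on $I_v$ and those of $P$ elsewhere. Since $P$ and $P''$ have the same total delay, the delays on $I_v$ agree. At a border $i$, one of the two adjacent markers of $P''$ comes from $P$ and the other from $P'$. Both determine $y_i$. ∎

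A *fork* is a $+$ gate that occurs in some parse tree and whose two operands both have nonempty position sets. A fork occurs at most once in a parse tree, since two occurrences would use a position twice.

The forks in one parse tree form a binary tree of height at most $D$, whose leaves are the $n+2$ positions. Suppress its root and forget the orientation. We obtain an unrooted tree $\mathcal T(P)$ with $n$ inner nodes, each of degree three. Every path in $\mathcal T(P)$ has at most $2D$ inner nodes.

Removing an inner node $v$ divides the positions into three nonempty *parts*: the position sets of its two operands, and the remainder. By Lemma 4 and tightness, **the gate $v$ alone determines these parts, their delays, and the values $y_i$ at their borders.**

### A.4 A random route

Choose $p_0,\dots,p_{r-1}$ independently and uniformly from $[1/4,3/4]$. Given these biases $p$, assign independently to each block of type $j$ the *value*

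$$U+k\xi,\qquad U\text{ uniform on }\{0,\dots,k-1\},\quad \xi\sim\mathrm{Bernoulli}(p_j),$$

with $U$ and $\xi$ independent. In a block of value $V$, the first $V$ steps have $\sigma_i=1$ and the others have $\sigma_i=0$. Given $p$, each value has probability between $1/(4k)$ and $3/(4k)$.

Choose $y_0$ and $z_0$ uniformly, independently of each other and of $\sigma$. Finally, choose $z_{n+1}$ to make the route tight. This choice always lies in $[2n]$.

A *run* of a set of blocks is a maximal sequence of consecutive blocks in it. The *displacement* of a set of steps is the sum of $\sigma_if_i$ over the set.

**Lemma 5.** *Take a set of $q\ge2r^2$ blocks. Let $F$ be an event that prescribes its total delay and the displacement of each of its runs. Then, uniformly in $p$,*

$$\Pr(F\mid p)=O\big(k^{-r}q^{-1}\big),\qquad\text{and}\qquad \Pr(F)=O\big((kq)^{-r}\big).$$

*Proof.* Suppose first that every type occurs at least $q/(2r)$ times. The delay determines the sum of the values of type 0. The total displacement then determines the sum for each other type.

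Consider a type with $h$ blocks, and condition on all but one of their variables $U$. Prescribing the sum of the values fixes the remaining $U$, by reduction modulo $k$. It also fixes the sum of the variables $\xi$, say to $i$. Given $p$, this has probability $O(1/(k\sqrt h))$, by the usual bound on binomial probabilities. Averaged over the bias, it has probability at most

$$\frac2k\int_0^1\binom hi x^i(1-x)^{h-i}\,dx=\frac{2}{k(h+1)}.$$

The types are independent, both given $p$ and unconditionally. Multiplying over the $r\ge2$ types proves both bounds.

Otherwise some type occurs fewer than $q/(2r)$ times. A run of $h$ blocks contains more than $h/r-1$ blocks of each type, so there are more than $q/(2r)\ge r$ runs. Given $p$, the runs are independent, and each has its prescribed displacement with probability at most $3/(4k)$. Hence $\Pr(F\mid p)\le k^{-r}(3/4)^{q/(2r)}$, which implies both bounds. ∎

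Let $\pi_v$ be the probability that $v$ is an inner node of $\mathcal T(P)$ for the random route $P$.

**Lemma 6.**

*(a) Let $k=1$. Suppose that $0$ and $n+1$ lie in different parts of $v$, and let $I$ be the third part. Then $\pi_v=O(n^{-r}|I|^{-r})$.*

*(b) Let $k\ge n^{1/(2r)}$. Suppose that two parts $I,J$ of $v$ lie in $[n]$ and have at least $32r^2k$ elements each. Then*

$$\pi_v=O\!\left(\frac1{n^{r-1}k^{r-1}\,|I|^r\,|J|}\right).$$

*Proof.* For a part contained in $[n]$, the gate prescribes its delay and the displacement of each of its maximal intervals. More generally, it prescribes the displacement between any two borders of its parts. These are conditions on $\sigma$ alone.

Given $\sigma$, the value of $y_i$ at one border determines $y_0$. This contributes a factor $n^{-(r-1)}$ in both cases.

(a) Given $\sigma$, the delay of the part containing 0 determines $z_0$, which contributes a further factor $1/n$. Blocks are single steps, so Lemma 5 bounds the probability of the conditions on $I$ by $O(|I|^{-r})$. For $|I|<2r^2$, this bound is trivial.

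(b) It remains to show that the conditions on $\sigma$ have probability $O(1/(k^{r-1}|I|^r|J|))$. Call a block *cut* if it contains steps $i$ and $i+1$ for some border $i$ of $I$ or $J$.

Suppose there are at least $8r^2+1$ cut blocks. Number the first $8r^2+1$ from left to right, and choose a border inside each odd-numbered one. Consecutive chosen borders delimit $4r^2$ disjoint intervals with prescribed displacements. Each interval contains a whole even-numbered cut block. Condition on $p$ and on all blocks other than these $4r^2$. Each of their values is then forced, so the probability is at most $k^{-4r^2}\le n^{-2r}$. This suffices, because $k^{r-1}|I|^r|J|\le n^{2r}$.

Suppose instead that there are at most $8r^2$ cut blocks, and condition on their values. The likelihood of these values varies with $p$ by a factor of at most $3^{8r^2}$. So the conditional density of $p$ is at most a constant times its original density. Given $p$, the other blocks keep their independent distributions.

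The part $I$ contains at least

$$\frac{|I|}{2k}-8r^2\ \ge\ \frac{|I|}{4k}\ \ge\ 2r^2$$

whole blocks. Each run of these blocks extends to a maximal interval of $I$ by adding only pieces of cut blocks. Hence the displacement of each run is prescribed, and so is the total delay of the whole blocks. Call this event $F_I$, and define $F_J$ in the same way.

The two events concern disjoint sets of blocks, so they are independent given $p$. Apply the first bound of Lemma 5 to $F_J$. Then average over $p$ and apply the second bound to $F_I$. The result is

$$O\!\left(k^{-r}\cdot\frac{k}{|J|}\right)\cdot O\big(|I|^{-r}\big),$$

as required. ∎

### A.5 Counting forks

By linearity of expectation, the number of forks is at least

$$\mathbb E\sum_{v\text{ inner in }\mathcal T(P)}\frac1{\pi_v}.\tag{4}$$

We bound this sum from below for every route of positive probability.

Call the path from leaf $0$ to leaf $n+1$ the *spine* of $\mathcal T(P)$. It has $h\le\min(2D,n)$ inner nodes. One subtree hangs from each of them. Let these subtrees have $\lambda_1,\dots,\lambda_h$ leaves, so that $\sum_i\lambda_i=n$. Put $n_0=\lfloor d/(40r)\rfloor$.

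*The first term.* Take $k=1$ and $n=n_0$. By Lemma 6(a) and convexity, the spine contributes

$$\Omega\Big(n^r\sum_i\lambda_i^r\Big)=\Omega\big(n^{2r}/h^{r-1}\big)$$

to (4). This is $\Omega(d^{2r}/D^{r-1})$. Since $h\le n$, it is also $\Omega(d^{r+1})$ at any depth.

*The second term.* We may assume $D\le d^{(r-1)/(2r-1)}$, since otherwise the first term of $S$ is the larger. Take

$$k=\left\lfloor\frac{n_0}{2^{11}r^2D^2}\right\rfloor,$$

and let $n$ be the largest multiple of $2k-1$ that is at most $n_0$. For large $d$, we have $k=\Theta(d/D^2)=\Omega(d^{1/(2r-1)})$, so $k\ge n^{1/(2r)}$. Also $n\ge n_0/2$, which gives

$$64r^2kD\le\frac{n}{16D}.\tag{5}$$

Call a hanging subtree *large* if it has $\lambda\ge n/(4D)$ leaves. The large subtrees together have at least $n/2$ leaves.

Enter a large subtree from the spine. As long as more than $\lambda/2$ leaves lie ahead, continue into the larger branch $I$ and leave the smaller branch $J$ behind. This visits at most $2D$ inner nodes. At each of them $|I|>\lambda/4$, and the branches left behind have at least $\lambda/2$ leaves in total.

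By (5), the branches with $|J|<32r^2k$ account for at most $\lambda/4$ of these leaves. Lemma 6(b) applies at all the other visited nodes. They contribute

$$\Omega\big(n^{r-1}k^{r-1}\,(\lambda/4)^r\cdot\lambda/4\big)$$

to (4). Summing over the large subtrees gives

$$\Omega\Big(n^{r-1}k^{r-1}\Big(\frac{n}{4D}\Big)^{r}\,\frac n2\Big)=\Omega\!\left(\frac{d^{\,3r-1}}{D^{\,3r-2}}\right).$$

Choosing the construction for whichever term is larger proves part 2 of Theorem 1.

*The full response function.* Place $\lfloor N/d\rfloor^r$ copies of the construction in disjoint cubes. Use the costs $w_0$ within every copy, and cost $3d$ on all other edges. Give $\mathbf u$ cost 1 at the source of each copy and cost $3d$ elsewhere.

At the target of a copy, the cheapest terms are exactly the tight routes of that copy, each together with its source variable. The argument above therefore applies to each copy. If $v$ is a fork for one copy, every vector in $Y_v$ is nonzero and supported in that copy, because it can be substituted into a tight route of the copy. So different copies have different forks, and their bounds add. Since $\lfloor N/d\rfloor^r=\Omega(m/d^r)$, part 1 follows. ∎
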